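# Minimax Regret in Contextual Bandits using Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gated Linear Contextual Bandits algorithm (GLCB) estimates rewards with Gated Linear Networks (GLNs), in which every neuron solves its own online convex problem. Its published regret guarantee is asymptotic, assumes i.i.d. contexts, and compares the policy with its own limit. For a variant with randomized exploration, we prove finite-time bounds against the Bayes optimal policy, valid for adaptively chosen contexts. Two random hyperplanes per gate give regret $O(T^{(d+1)/(d+2)}\log T)$ for Lipschitz rewards in every dimension $d\ge2$, which is minimax optimal up to the logarithm. For mixtures of $\beta$-smooth functions of unknown $k$-dimensional projections, the exponent is $\max\{3/4,(k+\beta)/(k+2\beta)\}$, and no smaller exponent holds for all $d$. We also show that the convergence claimed for the original pseudocount bonus fails, at every network size, when gates have at most $d$ hyperplanes.

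## 1 Introduction

In a contextual bandit problem, the learner sees only the rewards of the actions it chooses. If these rewards are $\beta$-smooth functions of a $d$-dimensional context, the optimal regret has order $T^{(d+\beta)/(d+2\beta)}$, and it is attained by methods that partition the context space [4–7]. The exponent tends to one as $d$ grows. Ma and Cai [8] avoid this for rewards that depend on a single projection, using a batched algorithm and stochastic contexts.

A second line of work uses general function approximation. Inverse gap weighting [9, 10] turns any online regression method into a bandit algorithm. Aggregating over a cover of the reward class supplies such a method, but nonparametric covers have size exponential in a power of $T$. Neural algorithms [11, 12] avoid covers, and their guarantees rest on assumptions about the neural tangent kernel.

Sezener et al. [1] proposed GLCB, which combines a locally trained GLN [2] with an optimistic bonus computed from visit counts of the gate cells. Their main theorem states that, for i.i.d. contexts, regret is $o(T)$ when measured by the network's limiting predictions. Passing to true rewards adds a term linear in $T$, whose coefficient is said to be small for a large enough network. No rate or network size is given. The underlying capacity theorem [2] is also asymptotic, and the rates outlined in [3] concern the approach of a fixed network to its own limit.

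Here we obtain optimal rates in $T$ for this architecture, against the Bayes optimal policy and with no distributional assumption on the contexts (Theorem 7 and Corollary 8). For Lipschitz rewards, the network matches partition methods. It goes beyond their guarantees when the reward, on a logit scale, is a mixture of any number of low-dimensional functions in unknown coordinates. There it attains the best exponent that is free of $d$, in polynomial time for fixed $d$. We know of no earlier regret bound with this exponent for these classes.

We make three changes to GLCB. Exploration uses inverse gap weighting, for a reason given in Theorem 1. Rewards are rescaled to the clipping range. Finally, the optimal rate uses a local update with logarithmic regret, while the gradient update of [1] yields a slower polynomial rate.

The analysis treats each layer as one step of greedy approximation, an idea from [13] and from online boosting [14]; see [15] for a population analysis of related networks. It also uses ridge decompositions [16, 18] and sampling from an integral representation [17]. Our main observation concerns how these fit together. A neuron can detect a small bias more cheaply in a cell that holds few examples. Two hyperplanes can form a thin slab, and a random thin slab holds few examples *whatever the data are*. Expanding the reward in slabs therefore gives the optimal exponent, although no gate cell need be bounded.

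## 2 Background

We recall the model of [1, 2], written in logits. After an affine rescaling, contexts lie in the unit ball $\mathbb B\subset\mathbb R^d$. We assume $d\ge2$.

**Gated Linear Networks.** Layers $1,\dots,L-1$ have $U$ neurons each, and layer $L$ has one. Layer $i$ outputs $z_i=(1,z_{i1},\dots,z_{iU})$, whose first entry is a bias. Neuron $(i,j)$ has a fixed gate $g_{ij}$ that divides $\mathbb B$ into cells, and one weight vector per cell. It computes
$$z_{ij}=\operatorname{clip}_{[-\ln3,\ \ln3]}\big(w_{ij\,g_{ij}(x)}\cdot z_{i-1}\big).$$
Its prediction is $\sigma(z_{ij})\in[\frac14,\frac34]$, where $\sigma$ is the sigmoid. Our upper bounds place no condition on the base inputs $z_0$ or on the training of layer 1.

**Random Halfspace Gating.** A gate records the side on which $x$ lies for each of $m\ge2$ hyperplanes $\omega\cdot x=b$. All hyperplanes are drawn independently. Their common law has density at least $\kappa>0$ on $S^{d-1}\times[-2,2]$, relative to the product of uniform and Lebesgue measure. The uniform normals and Gaussian offsets of [1] qualify. The first two hyperplanes of neuron $u$ define its *wedge*
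$$W_u=\{x\in\mathbb B:\ \omega_1\cdot x\ge b_1,\ \ \omega_2\cdot x<b_2\},$$
which is a union of its cells.

**Local Learning.** Every neuron is trained on the same target $y\in[\frac14,\frac34]$ under the logarithmic loss
$$\ell(z,y)=\ln(1+e^z)-yz.$$
This loss is convex in $z$, has second derivative at most $1/4$, and is never increased by clipping.

Call a weight vector *simple* if its entries lie in $[-2,2]$ and vanish except on the bias and one other input. A learning rule has *local regret* $\rho$ if the following holds on every sequence of at most $T$ examples: the total loss of each neuron above layer 1 exceeds, by at most $\rho$, the unclipped loss of any fixed assignment of simple vectors to its cells.

**Weight Update.** We consider two rules. Both update only the active cell and take $O(U)$ time per neuron.

- The *gradient rule* is Algorithm 1 of [1]. It subtracts $\eta(\sigma(z_{ij})-y)z_{i-1}$ from the active weights and projects onto a cube containing $[-2,2]^{U+1}$. Weights start at $1/(U+1)$, and we take $\eta=(UT)^{-1/2}$.
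- The *Newton rule* runs, in each cell and for each input, a two-dimensional Online Newton Step [19] over the simple vectors for that input. The active weight vector is the exponentially weighted average of these $U$ iterates, with learning rate $1/50$.

## 3 Randomized Gated Linear Contextual Bandits

There are $K\ge2$ actions and a mean reward function $Q$, fixed before the gates are drawn. The context $x_t\in\mathbb B$ may depend on the gates and on the whole past. After choosing $a_t$, the learner receives $r_t\in[0,1]$ with conditional mean $Q(x_t,a_t)$. We study
$$\operatorname{Regret}(T)=\sum_{t=1}^T\Big(\max_aQ(x_t,a)-Q(x_t,a_t)\Big).$$

**Bounded rewards.** Each action has its own GLN, and all share the same gates. In round $t$, only the network of $a_t$ is trained, on the target $y_t=\frac14+\frac12r_t$. Its ideal output is
$$F_a(x)=\sigma^{-1}\big(\tfrac14+\tfrac12Q(x,a)\big)\in[-\ln3,\ln3].$$
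An output $z$ gives the reward estimate $\hat Q_t(a)=2\sigma(z)-\frac12\in[0,1]$. This covers Bernoulli and continuous rewards alike.

**Policy.** Let $\hat a_t$ maximize $\hat Q_t$, and fix $\gamma>0$. Following [9, 10], play each $a\ne\hat a_t$ with probability
$$\pi_t(a)=\frac1{K+\gamma\big(\hat Q_t(\hat a_t)-\hat Q_t(a)\big)},$$
and otherwise play $\hat a_t$.

**Reward classes.** Let $1\le k\le d$, $\beta>0$ and $r=\lceil\beta\rceil-1$. The class $\mathcal H(k,\beta)$ consists of functions on $\mathbb R^k$ supported in the ball of radius 2, whose derivatives of orders $0,\dots,r$ are bounded by 1, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant 1.

For $R\ge1$, let $\mathcal M(k,\beta,R)$ be the uniform closure on $\mathbb B$ of the finite sums
$$\sum_i\mu_if_i(P_ix),\qquad f_i\in\mathcal H(k,\beta),\qquad\sum_i|\mu_i|\le R,$$
where each $P_i$ is a $k\times d$ matrix with orthonormal rows. Taking $k=d$ gives all Hölder functions. Smaller $k$ gives multi-index models, projection pursuit models, and one-hidden-layer networks with bounded inner weights and summable outer weights. The learner knows neither the projections nor their number.

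## 4 Finite-Time Convergence

This section states the results, and the Appendix proves them. Unless stated otherwise, $C$ depends only on $k,\beta,m$, and $\delta\in(0,1)$.

We begin with the reason for changing the exploration rule. GLCB maximizes
$$p_t(a)+c\sqrt{\ln t/\hat N_t(a)},\tag{1}$$
where $p_t(a)$ is the prediction at $x_t$. The pseudocount $\hat N_t(a)$ is a weighted average, over gates, of the number of earlier plays of $a$ in the cell containing $x_t$.

Draw contexts i.i.d., with probability $1/2$ uniformly from the *core* $\{\|x\|\le\frac14\}$ and otherwise uniformly from the *shell* $\{\frac34\le\|x\|\le1\}$. Consider two Bernoulli problems:
$$Q(x,1)=Q'(x,1)=\tfrac12,\qquad Q(x,2)=\operatorname{clip}_{[1/4,\,3/4]}\|x\|,\qquad Q'(x,2)=\tfrac34.$$
Let $\mathcal E$ be the event that $\max_a|p_t(a)-Q(x_t,a)|\le\frac1{10}$ for all large $t$.

**Theorem 1 (limit of pseudocounts).** *Take any finite set of gates with at most $d$ hyperplanes each, any $c\ge0$, and any prediction method. If rule (1) gives $\mathcal E$ positive probability under $Q$, then under $Q'$, with positive probability, $\mathcal E$ holds and*
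$$\liminf_{T\to\infty}\operatorname{Regret}(T)/T\ge1/8.$$

In particular, the predictions cannot almost surely become accurate on both problems. This contradicts the combination of Theorems 3 and 6 of [1] for such gates. Indeed, a GLN with bounded weights and Lipschitz base inputs is Lipschitz on each region where all gates are constant, uniformly in $t$. Pointwise convergence to an accurate limit would therefore give eventual uniform accuracy on both problems.

The gap in [1] is that a convergence theorem for i.i.d. data is applied to data selected by the policy. All experiments in [1] use at most $d$ hyperplanes per gate.

We now turn to upper bounds, starting with one neuron.

**Lemma 2 (local regret).** *The gradient rule has local regret $9\cdot2^m\sqrt{UT}$. The Newton rule has local regret $C\ln(2UT)$.*

Define the *cost* of a wedge expansion $G=\sum_uc_u\mathbf 1_{W_u}$ as
$$\sup_\nu\ \sum_u|c_u|\sqrt{\nu(W_u)},$$
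where $\nu$ ranges over all probability measures on $\mathbb B$. The next result shows that local learning competes with every expansion of small cost, and that the local regrets do not accumulate with depth. We write $\mathcal L$ for total loss.

**Proposition 3 (convergence of GLN).** *Let $L\ge3$ and $B\ge2$. For $2\le i\le L-1$, let $G_i$ be an expansion in the wedges of layer $i$ with cost at most $B$. On any sequence of $N\le T$ examples, a GLN with local regret $\rho$ satisfies*
$$\mathcal L(\mathrm{GLN})\le\max_i\mathcal L(G_i)+\frac{2B^2N}{L-2}+B\sqrt{2N\rho}+2\rho.$$

Prediction error controls regret through the following form of an inequality in [10].

**Lemma 4 (sub-optimal action lemma).** *Let $v_t=\sum_a\pi_t(a)\big(\hat Q_t(a)-Q(x_t,a)\big)^2$. The conditional expected regret in round $t$ is at most $2K/\gamma+\gamma v_t/2$.*

Say that a layer *$(\varepsilon,B)$-represents* $F$ if some expansion $G$ in its wedges has cost at most $B$ and satisfies $\sup_{\mathbb B}|G-F|\le\varepsilon$.

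**Theorem 5 (regret for fixed gates).** *Let $L\ge3$ and $B\ge2$, and let the local regret be $\rho$. Suppose that each of the layers $2,\dots,L-1$ $(\varepsilon,B)$-represents every $F_a$. Put $\lambda=\ln(KL/\delta)$ and*
$$E=T\varepsilon^2+\frac{8B^2T}{L-2}+6B\sqrt{KT\rho}+9K(\rho+\lambda).$$
*With probability at least $1-\delta$,*
$$\operatorname{Regret}(T)\le\frac{4KT}\gamma+2\gamma E+\lambda,\qquad\sum_{t\le T}\sum_a\big(\hat Q_t(a)-Q(x_t,a)\big)^2\le2(K+\gamma)E.$$

The Newton rule does not depend on $T$. Taking $\delta=T^{-2}$ and the best constant $\gamma$, the Borel–Cantelli lemma shows that one fixed network satisfies
$$\limsup_{T\to\infty}\frac{\operatorname{Regret}(T)}T\le4\sqrt{2K\Big(\varepsilon^2+\frac{8B^2}{L-2}\Big)}\quad\text{almost surely.}$$
This is the kind of guarantee sought in [1]. To obtain rates, we need the trade-off between $\varepsilon$ and $B$.

**Theorem 6 (representation error).** *Let $\beta\le k/2$, let $F\in\mathcal M(k,\beta,R)$, and let $n$ be a power of two. Set*
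$$q(\beta)=2k+2\beta+3+d+(d-1)\max\{1,\beta\}.$$
*There is $C_1=C_1(d,k,\beta,\kappa)$ such that, with probability at least $1-\delta$, a random layer of width $U\ge C_1n^{q(\beta)}\ln(2/\delta)$ $(\varepsilon,B)$-represents $F$ with*
$$\varepsilon=CRn^{-\beta},\qquad B=CRn^{k/2-\beta}\ln(2n).$$

Together, these give our main result.

**Theorem 7 (minimax regret).** *Let $T\ge K$, and suppose that every $F_a$ lies in $\mathcal M(k,\beta,R)$. Put $\bar\beta=\min\{\beta,k/2\}$, and let $n$ be the least power of two with $n\ge(T/K)^{1/(k+2\bar\beta)}$. Train a random GLN of any size satisfying*
$$L\ge n^k+2,\qquad U\ge C_1n^{q(\bar\beta)}\ln(4KL/\delta)$$
*by the Newton rule. Set $\Lambda=\ln(ULT/\delta)$ and $\gamma=\sqrt K\,n^{\bar\beta}/(R\Lambda)$. With probability at least $1-\delta$,*
$$\operatorname{Regret}(T)\le CR\Lambda\sqrt K\;T\Big(\frac KT\Big)^{\bar\beta/(k+2\bar\beta)}.$$

The exponent of $T$ is $\max\{3/4,(k+\beta)/(k+2\beta)\}$. The ambient dimension enters the bound only through $\ln U$.

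**Corollary 8 (Lipschitz rewards).** *Let $Q$ be Lipschitz in $x$, and treat $K,d,m,\kappa$ and the Lipschitz constant as fixed.*

*(a) With the Newton rule, a GLN of width $O(T^4\ln(T/\delta))$ and depth $O(T)$ has regret $O(T^{(d+1)/(d+2)}\ln(T/\delta))$ with probability at least $1-\delta$. Restarting with doubled horizons gives*
$$\operatorname{Regret}(T)=O\big(T^{(d+1)/(d+2)}\ln T\big)\quad\text{almost surely.}$$

*(b) With the gradient rule, a GLN of width $\tilde O(T^{2/3})$ and depth $O(T^{1/6})$ has regret $\tilde O(T^{1-1/(6d+8)})$ with probability at least $1-\delta$. Here $\tilde O$ hides powers of $\ln(T/\delta)$.*

Finally, the usual construction for nonparametric bandits [4, 7] shows that the exponent in Theorem 7 is sharp.

**Proposition 9 (lower bounds).** *Let $K=2$. Over $\mathcal M(k,\beta,1)$, every policy has worst-case expected regret $\Omega(T^{(k+\beta)/(k+2\beta)})$. It also has worst-case expected regret $\Omega(T^{(d+s)/(d+2s)})$, where $s=\lfloor\beta+d/2\rfloor+1$.*

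For $\beta\le k/2$, the first exponent matches Theorem 7 in every dimension. The second tends to $3/4$ as $d\to\infty$, so for $\beta>k/2$ no exponent below $3/4$ is valid in all dimensions.

## 5 Discussion

Local learning with two random hyperplanes per gate suffices for minimax regret, and it exploits low-dimensional structure without knowing the directions involved.

Several limitations remain. The networks are large, with width $T^{O(d)}$ when $k$ is fixed, and we report no experiments. The parameter $\gamma$ is tuned to the reward class. The dependence on $K$ is worse than that of partition methods [5] by about $\sqrt K$. For $\beta>k/2$ we do not claim optimality in a fixed dimension, and we do not know whether the gradient rule attains the optimal rate. Theorem 1 rules out the convergence on which the analysis of [1] rests, but it leaves open whether pseudocounts can give low regret without that convergence.

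## Broader Impact

This work is theoretical. Theorem 1 carries one practical warning: large gate counts do not show that an action has been tried on a given subpopulation, so a system that relies on them may keep serving that group poorly.

## Appendix. Proofs: Finite-Time Convergence

We use three standard inequalities. Each follows from Markov's inequality for an exponential supermartingale, and each fails with probability at most $e^{-\lambda}$. If $X_t\in[0,1]$ has conditional mean $\bar X_t$, then
$$\sum X_t\le2\sum\bar X_t+\lambda,\qquad\sum\bar X_t\le2\sum X_t+2\lambda.\tag{2}$$
If $\xi_t$ conditionally has mean zero and lies in an interval of length $1/2$, and $s_t$ is predictable, then
$$\sum s_t\xi_t\le\tfrac1{32}\sum s_t^2+\lambda.\tag{3}$$

### Theorem 1 (limit of pseudocounts)

*Proof.* The argument is a form of incomplete learning [22].

We first show that a gate cell that meets the core with positive probability also meets the shell with positive probability. Such a cell has an interior point $x$ in the core. It is defined by at most $d$ inward normals $\omega_i$, so some $v\ne0$ satisfies $\omega_i\cdot v\ge0$ for all $i$. Indeed, if the normals are independent we solve $\omega_i\cdot v=1$, and otherwise we take $v$ orthogonal to all of them. The ray from $x$ in direction $v$ stays strictly inside the defining halfspaces and crosses the shell.

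Work under $Q$, on the event $\mathcal E$. In late shell rounds, $p_t(2)-p_t(1)\ge1/20$. Action 1 can then be played only if $\hat N_t(1)\le400c^2\ln t$. In that case one of its active counters is at most $400c^2\ln t$, and playing the action increments that counter. There are finitely many counters, so action 1 is played in the shell $O(\ln T)$ times by round $T$.

By the strong law of large numbers, the count of action 2 therefore grows linearly in every cell that meets the shell with positive probability. Hence its bonus in core rounds tends to zero. In late core rounds $p_t(1)-p_t(2)\ge1/20$, so action 2 is played in the core only finitely often.

It follows that, for some $n_0$, the event
$$\mathcal E_0=\mathcal E\cap\{\text{action 2 is played in the core at most }n_0\text{ times}\}$$
has positive probability under $Q$.

Read the rewards of action 2 in the core from an independent tape. Its entries are Bernoulli$(1/4)$ under $Q$ and Bernoulli$(3/4)$ under $Q'$. All other randomness has the same law in the two problems. The event $\mathcal E_0$ depends on the tape only through its first $n_0$ entries, so
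$$\mathbb P_{Q'}(\mathcal E_0)\ge3^{-n_0}\,\mathbb P_Q(\mathcal E_0)>0.$$
On $\mathcal E_0$ under $Q'$, all but finitely many core rounds cost $1/4$, and core rounds have frequency $1/2$. ∎

### Lemma 2 (local regret)

*Proof.* Consider the gradient rule. Let $\tilde z$ be a neuron's unclipped output, $z$ its clipped output, and $\zeta=\sigma(z)-y$. Since $y\in[\frac14,\frac34]$, we have $\zeta(\tilde z-z)\ge0$. For any comparator output $z^*$, convexity gives
$$\ell(z,y)-\ell(z^*,y)\le\zeta(z-z^*)\le\zeta(\tilde z-z^*).$$
The rule is projected gradient descent on these linear losses. The squared gradient norms are at most $(1+U\ln^23)/4\le U$, and every simple vector is within distance 4 of the initial weights. Summing the usual gradient descent bound over at most $2^m$ cells gives
$$8\cdot2^m/\eta+\eta UT/2\le9\cdot2^m\sqrt{UT}.$$

For the Newton rule, simple vectors and their averages produce logits of size at most $2+2\ln3$. On this range $\ell''\ge0.014$ and $(\ell')^2\le9/16$, so the loss is $\frac1{50}$-exp-concave. For exp-concave losses with bounded gradients on a bounded two-dimensional convex set, Online Newton Step has regret $O(\ln 2T)$ [19]. Exponential weighting adds at most $50\ln U$ [20, Section 3.3]. Clipping does not increase the loss, and summing over cells finishes the proof. ∎

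### Proposition 3 (convergence of GLN)

*Proof.* Assume $N\ge1$, and view outputs and functions as vectors indexed by the examples. Define
$$e_i=\min_j\mathcal L(z_{ij})-\max_{i'}\mathcal L(G_{i'}).$$
Fix $2\le i\le L-1$. Let $z$ be the output sequence of the best neuron in layer $i-1$, and put $\zeta_t=\sigma(z_t)-y_t\in[-\frac12,\frac12]$.

We consider two kinds of direction $v$, each with a size $[v]\ge\|v\|_2$:

- $v=z$, with $[v]=2\sqrt N$;
- $v=\mathbf 1_{W_u}$ for a wedge of layer $i$ containing $N_u\ge1$ examples, with $[v]=\sqrt{N_u}$.

Let $\Gamma$ be the largest value of $|\langle\zeta,v\rangle|/[v]$. Use convexity, and apply the cost bound to the empirical distribution of the contexts:
$$e_{i-1}\le\mathcal L(z)-\mathcal L(G_i)\le\langle\zeta,z-G_i\rangle\le\Gamma\Big(2\sqrt N+\sum_u|c_u|\sqrt{N_u}\Big)\le2B\sqrt N\,\Gamma.$$

For a maximizing $v$, put $s=-4\langle\zeta,v\rangle/[v]^2$. Since $\ell''\le1/4$,
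$$\mathcal L(z+sv)\le\mathcal L(z)+s\langle\zeta,v\rangle+s^2[v]^2/8=\mathcal L(z)-2\Gamma^2.$$

The sequence $z+sv$ is a permitted comparator for some neuron in layer $i$. If $v=z$, then $|s|\le1$, and any neuron can put weight $1+s$ on this input. If $v=\mathbf 1_{W_u}$, then $|s|\le2$, and neuron $u$ can put weight 1 on the input, with bias $s$ inside $W_u$ and 0 outside. Local regret holds for all comparators at once, so we may choose this one in hindsight. With $H=2B^2N$, we obtain
$$e_i\le e_{i-1}-(e_{i-1})_+^2/H+\rho.$$

Put $d_i=(e_i-\sqrt{H\rho}-\rho)_+$. If $e_{i-1}\le\sqrt{H\rho}$, then $d_i=0$. Otherwise $e_{i-1}^2-H\rho\ge d_{i-1}^2$. In both cases
$$d_i\le\big(d_{i-1}-d_{i-1}^2/H\big)_+.$$
Whenever $d_i>0$, this gives $1/d_i\ge1/d_{i-1}+1/H$. Hence $d_{L-1}\le H/(L-2)$.

The output neuron competes with copying the best neuron of layer $L-1$. Therefore
$$e_L\le e_{L-1}+\rho\le\frac H{L-2}+\sqrt{H\rho}+2\rho.\qquad∎$$

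### Lemma 4 (sub-optimal action lemma)

*Proof.* Drop $t$. Put $\hat\Delta_a=\hat Q(\hat a)-\hat Q(a)$ and $u_a=\hat Q(a)-Q(x,a)$, and let $a^*$ be optimal. The expected regret equals
$$\sum_a\pi(a)\hat\Delta_a+\sum_a\pi(a)u_a+\big(-u_{a^*}-\hat\Delta_{a^*}\big).$$
The first term is at most $(K-1)/\gamma$. The second is at most $1/\gamma+\gamma v/4$.

Every action, including $\hat a$, satisfies $1/\pi(a)\le K+\gamma\hat\Delta_a$. The third term is therefore at most
$$\frac\gamma4\pi(a^*)u_{a^*}^2+\frac1{\gamma\pi(a^*)}-\hat\Delta_{a^*}\le\frac{\gamma v}4+\frac K\gamma.\qquad∎$$

### Theorem 5 (regret for fixed gates)

*Proof.* Fix an action $a$, and sum over the $N_a$ rounds in which it is played. Write $F=F_a(x_t)$ and $\xi_t=y_t-\sigma(F)$. For any $z$, Taylor's theorem gives
$$\ell(z,y_t)-\ell(F,y_t)=\tfrac12\sigma'(\bar z)(z-F)^2-(z-F)\xi_t$$
for some $\bar z$ between $z$ and $F$. We have $\sigma'\le1/4$ everywhere, and $\sigma'\ge3/16$ on $[-\ln3,\ln3]$.

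Let $z_t$ be the network's output, and let $G_i$ be the expansion that represents $F_a$ in layer $i$. These expansions are fixed before play begins. Thus (3) applies and gives
$$\mathcal L(\mathrm{GLN})-\mathcal L(F_a)\ge\tfrac1{16}\sum\big(z_t-F_a(x_t)\big)^2-\lambda,$$
$$\mathcal L(G_i)-\mathcal L(F_a)\le\tfrac5{32}N_a\varepsilon^2+\lambda.$$
Over all actions and layers, these are $K(L-1)$ events.

Since $|\hat Q_t(a)-Q(x_t,a)|\le|z_t-F_a(x_t)|/2$, Proposition 3 now yields
$$\sum_{t:a_t=a}\big(\hat Q_t(a)-Q(x_t,a)\big)^2\le N_a\varepsilon^2+\frac{8B^2N_a}{L-2}+6B\sqrt{N_a\rho}+8(\rho+\lambda).$$
As $\sum_a\sqrt{N_a}\le\sqrt{KT}$, the sum over actions is at most $E-\lambda$. The second inequality in (2) then gives $\sum_tv_t\le2E$.

Lemma 4 and the first inequality in (2) give the regret bound. The bound for all actions follows from $\pi_t(a)\ge1/(K+\gamma)$. We used $K(L-1)+2\le KL$ events, so the total failure probability is at most $\delta$. ∎

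### Theorem 6 (representation error)

*Proof.* Write $n=2^J$. Constants denoted $C_d$ may also depend on $d$ and $\kappa$. They affect only the width.

**Step 1: expansion in slabs.** Let $f\in\mathcal H(k,\beta)$. Fix a real radial Schwartz function $\varphi$ on $\mathbb R^k$ whose Fourier transform equals 1 on the unit ball and vanishes outside the ball of radius 2. Put
$$f^{\le j}=f*\big(2^{jk}\varphi(2^j\cdot)\big),\qquad f^0=f^{\le0},\qquad f^j=f^{\le j}-f^{\le j-1}.$$

All moments of $\varphi$ of positive order vanish. Translating an $r$th derivative of $f$ by $y$ changes it by at most $C\|y\|^{\beta-r}$ in $L^\infty$. The same holds in $L^2$, because the difference is supported in two balls of radius 2. Taylor's formula therefore gives
$$\|f-f^{\le j}\|_\infty\le C2^{-j\beta},\qquad\|f^j\|_2\le C2^{-j\beta}.\tag{4}$$

Fix $j$ and put $h=2^{-j}$. The transform $\widehat{f^j}$ is bounded by $C$ and supported in the ball of radius $2/h$. The function $\chi(s)=\int_0^he^{-\mathrm isu}\,du$ satisfies $|\chi(s)|\ge h/2$ for $|s|\le2/h$. For $\theta\in S^{k-1}$, define
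$$c_j(\theta,b)=\frac{|S^{k-1}|}{2(2\pi)^k}\int_{-2/h}^{2/h}\frac{\widehat{f^j}(s\theta)\,|s|^{k-1}}{\chi(s)}\,e^{\mathrm isb}\,ds.$$
This is real by conjugate symmetry.

Note that $\int_{u-h}^ue^{\mathrm isb}\,db=\chi(s)e^{\mathrm isu}$. With $\theta$ uniform on the sphere, Fourier inversion in polar coordinates gives
$$f^j(v)=\mathbb E_\theta\int c_j(\theta,b)\,\mathbf 1\{b\le\theta\cdot v<b+h\}\,db.\tag{5}$$
For $\|v\|\le1$, only $b\in[-2,1]$ contributes.

Directly from the definition, $|c_j|\le Ch^{-k-1}$. Plancherel's theorem in $b$, polar coordinates and (4) also give
$$\mathbb E_\theta\int c_j^2\,db\le\frac C{h^2}\,\mathbb E_\theta\int|\widehat{f^j}(s\theta)|^2|s|^{2k-2}\,ds\le Ch^{-k-1}\|f^j\|_2^2\le Ch^{2\beta-k-1}.\tag{6}$$

**Step 2: from slabs to wedges.** At the price of an error $Rn^{-\beta}$, assume that $F=\sum_i\mu_if_i(P_i\,\cdot)$ is a finite sum. Absorbing signs and adding a zero function, assume $\mu_i\ge0$ and $\sum_i\mu_i=R$. Let $c_{ij}$ be the coefficients from Step 1 for $f_i$, and put $\tau=n^{-\max\{1,\beta\}}$.

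For each $j\le J$, with $h=2^{-j}$, generate a random coefficient $A$ and wedge $W$ as follows.

1. Independently draw $i$ with probability $\mu_i/R$, a uniform $\theta\in S^{k-1}$, a uniform $b\in[-2,1]$, and a Haar rotation $O\in SO(d)$ conditioned on $\|O-I\|\le\tau$. Set $\omega=OP_i^\top\theta$ and $A=6Rc_{ij}(\theta,b)$.
2. Draw $\omega'$ uniformly from the spherical cap $\|\omega'-\omega\|\le h/4$, and $b'$ uniformly from $[b+h/4,\ b+3h/4]$.
3. By a fair coin, let $W$ be either $\{\omega\cdot x\ge b,\ \omega'\cdot x<b'\}$ or $\{\omega'\cdot x\ge b',\ \omega\cdot x<b+h\}$.

On $\mathbb B$, the condition $\omega\cdot x\ge b+h$ implies $\omega'\cdot x\ge b'$, which in turn implies $\omega\cdot x\ge b$. The two wedges therefore partition the slab $\{b\le\omega\cdot x<b+h\}$. By (5),
$$\Phi_j(x):=\mathbb E[A\mathbf 1_W(x)]=\sum_i\mu_i\,\mathbb E_Of_i^j(P_iO^\top x).$$
The rotation changes $F$ by at most $CR\tau^{\min\{1,\beta\}}=CRn^{-\beta}$. Together with (4), this gives
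$$\sup_{\mathbb B}\Big|F-\sum_{j=0}^J\Phi_j\Big|\le CRn^{-\beta}.\tag{7}$$
Step 1 and the uniform choice of $b$ also give
$$|A|\le CRh^{-k-1},\qquad\mathbb EA^2\le CR^2h^{2\beta-k-1},\qquad\sup_{x\in\mathbb B}\mathbb P(x\in W)\le h/3.\tag{8}$$

**Step 3: finding these wedges among the gates.** Fix a unit vector $e$. Under Haar measure, $Oe$ is uniform, and given $Oe$ the rotation is uniform on a coset of $SO(d-1)$. The set $\{\|O-I\|\le\tau\}$ meets each coset in a set of diameter at most $2\tau$, which has conditional measure at most $C_d\tau^{(d-1)(d-2)/2}$. Its total measure is at least $\tau^{d(d-1)/2}/C_d$. Dividing, we find that $\omega$ has density at most $C_d\tau^{1-d}$.

Given $(\omega,b)$, the pair $(\omega',b')$ has density at most $C_dh^{-d}$. All offsets lie in $[-2,2]$. Relative to the law of a gate's first two hyperplanes, the pair defining $W$ therefore has density at most
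$$D=C_d\tau^{1-d}n^d.$$

Put $\lambda=\ln(4(J+1)/\delta)$ and $M=\lceil C_dn^{2k+2\beta+2}\lambda\rceil$. For a suitable $C_1$, the layer contains $J+1$ disjoint blocks of at least $8DM$ gates each.

Apply rejection sampling to block $j$, with the law of $W$ at scale $j$ as the target. Each gate is accepted with probability $1/D$. To each accepted wedge, attach a coefficient drawn from the conditional law of $A$. By Chernoff's bound, except with probability $e^{-\lambda}$, this couples $M$ i.i.d. copies $(A_l,W_l)$ of $(A,W)$ to distinct neurons of the block. The sampling is used only to prove that an expansion exists.

**Step 4: error and cost.** For each $x$, the parameters of the wedges containing $x$ form an intersection of two halfspaces in $\mathbb R^{2d+2}$. These sets form a VC class. Over such a class, empirical means with a multiplier bounded by $A_{\max}$ deviate uniformly from their expectations by at most $C_dA_{\max}\sqrt{\lambda/M}$, except with probability $e^{-\lambda}$. This follows from [21, Theorems 2.6.7 and 2.14.1] and the bounded differences inequality.

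Apply this bound with multipliers $A$ and 1, and apply (2) to $A_l^2/A_{\max}^2$. By (8), if the constant in $M$ is large enough, then
$$\sup_{x\in\mathbb B}\Big|\frac1M\sum_lA_l\mathbf 1_{W_l}(x)-\Phi_j(x)\Big|\le Rn^{-\beta}\,2^{(j-J)(k+1)},$$
$$\sup_{x\in\mathbb B}\frac1M\sum_l\mathbf 1_{W_l}(x)\le h,\qquad\frac1M\sum_lA_l^2\le CR^2h^{2\beta-k-1}.$$
For every probability measure $\nu$ on $\mathbb B$, Cauchy–Schwarz now gives
$$\sum_l\frac{|A_l|}M\sqrt{\nu(W_l)}\le\Big(\frac1M\sum_lA_l^2\Big)^{1/2}\Big(\frac1M\sum_l\nu(W_l)\Big)^{1/2}\le CRh^{\beta-k/2}\le CRn^{k/2-\beta}.$$
The last step uses $\beta\le k/2$.

Add the expansions for $j=0,\dots,J$. Their sampling errors form a geometric series, so by (7) the total error is at most $CRn^{-\beta}$. The total cost is at most $C(J+1)Rn^{k/2-\beta}$. The failure probability is at most $4(J+1)e^{-\lambda}=\delta$. ∎

### Theorem 7 (minimax regret)

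*Proof.* Since $\mathcal M(k,\beta,R)\subseteq\mathcal M(k,\bar\beta,CR)$, we may apply Theorem 6 with smoothness $\bar\beta$. Do so for each action and each of the layers $2,\dots,L-1$, with failure probability $\delta/(2KL)$. With probability at least $1-\delta/2$, the gates satisfy the hypothesis of Theorem 5 with
$$\varepsilon=CRn^{-\bar\beta},\qquad B=CR\Lambda n^{k/2-\bar\beta}.$$

Fix such gates, and use Theorem 5 with failure probability $\delta/2$. Lemma 2 gives $\rho+\lambda\le C\Lambda$. We also have $L-2\ge n^k$ and $K\le CTn^{-k-2\bar\beta}$. Each of the four terms of $E$ is therefore at most $CR^2\Lambda^2Tn^{-2\bar\beta}$. Substituting $\gamma$ gives
$$\operatorname{Regret}(T)\le CR\Lambda\sqrt K\,Tn^{-\bar\beta},$$
and the claim follows from the definition of $n$. ∎

### Corollary 8 (Lipschitz rewards)

*Proof.* Each $F_a$ is bounded and Lipschitz. Extending it to $\mathbb R^d$ and multiplying by a cutoff shows that $F_a\in\mathcal M(d,1,R)$ for a constant $R$. Here $\bar\beta=1$ and $q(1)=4d+4$.

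For (a), apply Theorem 7 with $n\asymp T^{1/(d+2)}$. For the almost sure statement, draw a new network for each epoch of length $2^i$, with $\delta=2^{-i}$. By the Borel–Cantelli lemma, only finitely many epochs violate their bounds. Summing over the epochs gives the claim.

For (b), take a power of two $n\asymp T^{1/(6d+8)}$, with $L=n^d+2$, $U\asymp n^{4d+4}\ln(T/\delta)$ and $\gamma=n$. Theorem 6 gives $\varepsilon=O(1/n)$ and $B=\tilde O(n^{d/2-1})$. Lemma 2 gives
$$\rho=\tilde O\big(n^{2d+2}\sqrt T\big)=\tilde O(Tn^{-2}),\qquad B\sqrt{T\rho}=\tilde O\big(n^{3d/2}T^{3/4}\big)=\tilde O(Tn^{-2}).$$
Thus $E=\tilde O(Tn^{-2})$, and Theorem 5 bounds the regret by $\tilde O(T/n)$. ∎

### Proposition 9 (lower bounds)

*Proof.* Let $h=T^{-1/(k+2\beta)}$, and let $P$ project onto the first $k$ coordinates. Choose $M\asymp h^{-k}$ points $v_i$ in the unit ball of $\mathbb R^k$, at mutual distance at least $3h$, with $M\le T$. The contexts cycle through the points $P^\top v_i$.

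Fix a smooth function $\psi$ supported in the unit ball, with $\psi(0)=1$. Use Bernoulli rewards with
$$F_1=0,\qquad F_2(x)=c\,h^\beta\sum_i\epsilon_i\,\psi\big((Px-v_i)/h\big),$$
where the $\epsilon_i$ are independent uniform signs. For a small constant $c$, we have $F_2\in\mathcal M(k,\beta,1)$. The reward gap at each context has order $ch^\beta$.

Each point appears $O(h^{-2\beta})$ times. Flipping one sign therefore changes the law of the history by a KL divergence of $O(c^2)$, which is at most $1/2$ for small $c$. By Pinsker's inequality, the policy chooses the wrong action in each round with probability at least $1/4$, on average over the signs. The expected regret is $\Omega(Th^\beta)$, which is the first bound.

For the second bound, repeat the construction with $(d,s)$ in place of $(k,\beta)$. The function $F_2$ has support in the ball of radius 2, and its derivatives up to order $s$ are $O(c)$. Since $s>\beta+d/2$, Cauchy–Schwarz and Plancherel's theorem give, as in [17],
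$$\int|\widehat{F_2}(\xi)|\,(1+\|\xi\|)^\beta\,d\xi=O(c).$$
On $\mathbb B$, each function $\cos(\xi\cdot x+\phi)$ equals $C(1+\|\xi\|)^\beta f(P'x)$ for some $f\in\mathcal H(k,\beta)$ and some $P'$ whose row space contains $\xi$. Fourier inversion thus places $F_2$ in $\mathcal M(k,\beta,1)$ when $c$ is small enough, depending on $d$. The preceding argument gives expected regret $\Omega(T^{(d+s)/(d+2s)})$. ∎
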